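# On the price of adaptation in noise-robust hybrid control of sampled linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid controller that adapts to its measurements can outperform every fixed linear controller, but its trajectories may become sensitive to noise. This trade-off is determined for sampled linear plants with inputs of bounded amplitude. Consider any finite family of linear closed loops with $H_\infty$ norm at most $\gamma$. If the plant has one measured output, a finite-dimensional hybrid controller with unique solutions matches the best member of the family on every such input, within any tolerance $\varepsilon$ in mean power. Its incremental gain on those inputs is at most $\sqrt2\,\gamma+\varepsilon$. The factor $\sqrt2$ is optimal for the output regulation loop of every strictly proper single-input single-output plant without zeros on the unit circle, at every $\gamma$ above the $H_\infty$ optimum. With two measured outputs no factor suffices in general: in an example, the least incremental gain has exact order $\varepsilon^{-1/2}$. As an application, for stable minimum-phase plants with one step of delay, the attenuation that Bode's integral allows on a known band is approached on an unknown band, at a cost of the same factor $\sqrt2$.

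*Notation:* $\zeta$ is the unit delay. A transfer function is *stable* if it is real rational with no poles in $|\zeta|\le1$. Integrals over the unit circle use the normalized measure, and $\|\cdot\|_2$, $\|\cdot\|_\infty$ are the usual norms there. For a sequence $x$, $\|x\|$ is its $\ell^2$ norm, $x_J$ is its restriction to $J$ extended by zero, and $\|x\|_J=\|x_J\|$. For a possibly random sequence,
$$\|x\|_{\rm rms}^2=\limsup_{t\to\infty}t^{-1}\,\mathbb E\|x\|^2_{[0,t)}.$$
The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the number of samples in an interval. $\mathcal P$ is the probability simplex in $\mathbb R^n$.

## 1. Introduction

Reset and other hybrid controllers are used to escape the limitations of linear feedback [3, 4]. Baños, Davó and Cánovas [1] showed that this can come at a price. A reset loop may be robust in the hybrid inclusions framework [2], while each of its deterministic implementations changes its trajectory by a fixed amount under arbitrarily small measurement noise (see also [5]). They proposed a stronger robustness property, which compares individual trajectories.

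This raises a design question. If individual trajectories must be robust, how much of the advantage over linear control can be kept, and how much noise sensitivity must be accepted in exchange?

Here robustness is measured by the *incremental gain* [6]. It bounds the effect of a perturbation on each trajectory, uniformly over the nominal input and the time horizon. For a linear loop it equals the $H_\infty$ norm. Performance is measured against the linear controller that would have been best for the disturbance that actually occurred. The worst case over disturbances would not be informative, since nonlinear controllers cannot improve the $H_\infty$ optimum [7].

The two requirements have mostly been studied separately. Adaptive regulators reject narrow-band disturbances of unknown frequency [8]. Universal predictors [9] and online controllers [10, 11, 12] compete with a class of linear filters or policies on arbitrary bounded inputs. Those results bound the cost along one trajectory, rather than the distance between two trajectories. Lipschitz Youla parameters [13] do bound that distance, but come without such a performance guarantee. Frequency-dependent gains of a given nonlinear loop are analyzed in [14]. To the author's knowledge, the least incremental gain compatible with matching the best linear controller has not been determined before.

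This work shows that for one measured output the answer is $\sqrt2\,\gamma$, where $\gamma$ bounds the norms of the competing linear loops. The factor does not depend on the plant, the number or order of the competitors, or the tolerance. For two outputs the price can be infinite.

Section 2 gives the setup and the main theorem. Section 3 proves the lower bounds, which apply to hybrid and non-hybrid controllers alike. Section 4 constructs a hybrid controller that attains them and relates the result to Bode's integral. The construction uses entropic regularization from online learning [15] and a Bellman function proof of the Carleson embedding inequality, in the manner of [16]. The constant $\sqrt2$ is reminiscent of the Araki–Yamagami inequality for the operator modulus [17], which is not used.

## 2. Preliminaries and background

Consider a continuous-time linear plant under periodic sampling and zero-order hold. With measurement noise $d_1$, and an actuator disturbance $d_2$ that is constant between samples, it is described by
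$$x^+=A_px+B_p(u+d_2),\qquad y=C_px+d_1\in\mathbb R^m .$$
The sampled plant is assumed stabilizable and detectable. Choose $F$ and $L$ such that $A_p+B_pF$ and $A_p-LC_p$ are Schur, and put
$$\hat x^+=A_p\hat x+B_pu+Lv,\qquad v=y-C_p\hat x,\qquad u=F\hat x+q .$$
All initial states are zero.

This is the Youla structure [18]. The residual $v$ is a stable linear filter of $(d_1,d_2)$ and does not depend on $q$. Every causal feedback law can be written as a causal map $v\mapsto q$. If the performance output $z$ is a stable filter of $(y,u)$, then
$$z=P_1v+P_2q \tag{1}$$
with $P_1,P_2$ stable. A *linear closed loop* is a function $T=P_1+P_2Q$ with $Q$ stable, and $\gamma_0$ denotes the infimum of $\|T\|_\infty$ over such loops. For a stable plant with $F=0$, $L=0$ and $z=y$, the function $T$ is the sensitivity.

The *operating range* $\mathcal V$ is the set of sequences $v$ with all entries in $[-1,1]$. Any other amplitude bound reduces to this one by scaling.

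**Definition 2.1** (Controller, incremental gain) *A controller is a causal map $v\mapsto q$ such that each $q_t$ is continuous in $v_0,\dots,v_t$, and $q$ is bounded uniformly over $v\in\mathcal V$. Its incremental gain on a set of inputs is at most $\Lambda$ if*
$$\|z-z'\|_{[0,t]}\le\Lambda\|v-v'\|_{[0,t]}$$
*for all $t$ and all $v,v'$ in that set.*

Given linear closed loops $T_i=P_1+P_2Q_i$, $i=1,\dots,n$, write $T_p=\sum_ip_iT_i$ for $p\in\mathbb R^n$.

**Definition 2.2** (Competitiveness) *A controller is $\varepsilon$-competitive with $T_1,\dots,T_n$ if there is a constant $c$ such that*
$$\|z\|_J^2\le\|T_pv\|_J^2+\varepsilon|J|+c$$
*for every $v\in\mathcal V$, every finite time interval $J$ and every $p\in\mathcal P$.*

Thus the competitor may be chosen after $v$ and $J$ are known. A bounded set of parameters $Q$ with impulse responses of a fixed length is also covered, by passing to a finite net.

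Let $\Lambda^*(\gamma)$ be the infimum of all $\Lambda$ with the following property. For every finite family of linear closed loops with norms at most $\gamma$, and every $\varepsilon>0$, some $\varepsilon$-competitive controller has incremental gain at most $\Lambda$ on $\mathcal V$.

**Theorem 2.3**

*(i) If $m=1$, then $\Lambda^*(\gamma)\le\sqrt2\,\gamma$.*

*(ii) If $v,q,z$ are scalar, $P_2$ has no zeros on the unit circle, and $\gamma>\gamma_0>0$, then*
$$\Lambda^*(\gamma)=\sqrt2\,\gamma .$$

*(iii) There is a loop with $m=2$, and two linear closed loops of norm $\sqrt2$, for which the least incremental gain on $\mathcal V$ of an $\varepsilon$-competitive controller has exact order $\varepsilon^{-1/2}$ as $\varepsilon\to0$.*

*The upper bounds are obtained with finite-dimensional hybrid controllers that have unique solutions.*

The theorem follows from Propositions 3.1, 3.2 and 4.1. Part (ii) applies with $z=y$ to every single-input single-output plant as above that has no zeros on the unit circle. Indeed, $P_1(0)=1$ and $P_2(0)=0$ in that case, so $\gamma_0\ge1$.

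## 3. Robustness limits of competitive controllers

### 3.1. One measured output

The obstruction comes from the gain–phase relation. A change in the magnitude of the disturbance spectrum changes the phase of the optimal filter. A perturbation can combine this effect with a phase change of the disturbance itself. The two effects add at the output, although they come from orthogonal components of the input.

**Proposition 3.1** *Under the assumptions of Theorem 2.3(ii), let $0<\Lambda<\sqrt2\,\gamma$. There exist two linear closed loops of norm less than $\gamma$, and $\varepsilon>0$, such that no controller that is $\varepsilon$-competitive with them has incremental gain at most $\Lambda$ on $\mathcal V$.*

**Proof.** *Step 1: a loop that is optimal for some spectrum.* Let $\Theta$ be the real Blaschke product formed with the zeros of $P_2$ in the unit disc. Its degree $d$ is positive because $\gamma_0>0$. A stable $T$ is a linear closed loop exactly when $(T-P_1)/\Theta$ is stable.

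We use Pick's theorem with multiple nodes [19]. It states that the coset $P_1+\Theta H_\infty$ has a unique element of least norm, and that this element is a constant times a Blaschke product of degree $e<d$. Call it $T_*$. By uniqueness its coefficients are real, so it is a linear closed loop of norm $\gamma_0$. On the unit circle we may write
$$T_*=\pm\gamma_0\,\zeta^e\,\bar b/b,\qquad \Theta=\zeta^d\,\bar\theta/\theta,$$
where $b,\theta$ are real polynomials without zeros in the closed disc.

Choose $\gamma_1$ with $\max\{\gamma_0,\Lambda/\sqrt2\}<\gamma_1<\gamma$. Put $a=1-\gamma_0/\gamma_1$ and
$$T=\frac{T_*}{1+a\Theta},\qquad A=\frac b\theta\,(1+a\Theta).$$
Then $T$ is a linear closed loop. Since $\Theta$ takes the value $-1$ on the circle, $\|T\|_\infty=\gamma_1$. Moreover,
$$|A|^2\,\bar T\,\Theta=\pm\gamma_0\,\zeta^{d-e}(b/\theta)^2(1+a\Theta)$$
is stable and vanishes at $0$. Hence
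$$\int|A|^2\,\bar T\,P_2\,\zeta^j=0\qquad(j\ge0). \tag{2}$$

*Step 2: a second loop.* Since $\sqrt2\,\gamma_1>\Lambda$, a real polynomial $g$ concentrated near the maxima of $|T|$ satisfies $2\|TAg\|_2^2>\Lambda^2\|Ag\|_2^2$. Let $f=\zeta^k\Theta g$. By the Riemann–Lebesgue lemma,
$$\|TA(\bar f-f)\|_2^2\to2\|TAg\|_2^2\qquad(k\to\infty).$$
Fix $k$ such that $\|TA(\bar f-f)\|_2>\Lambda\|A\bar f\|_2$. For small $\alpha>0$, put
$$T'=\frac{T}{1+\alpha f},\qquad A'=A(1+\alpha\bar f).$$
Then $T'$ is a linear closed loop of norm less than $\gamma$. The pair $(T',A')$ also satisfies (2), because $|A'|^2\bar T'=|A|^2\bar T(1+\alpha f)$. Finally,
$$T'A'-TA=\frac{\alpha TA(\bar f-f)}{1+\alpha f},\qquad A'-A=\alpha A\bar f .$$
Thus $\alpha$ can be fixed so that
$$\|T'A'-TA\|_2>\Lambda\|A'-A\|_2. \tag{3}$$

*Step 3: competitiveness determines the output.* Let $\xi$ be Gaussian white noise on $\mathbb Z$ with variance $\sigma^2$. Let $w=A\xi$ and $w'=A'\xi$ be the corresponding stationary processes. Let $v,v'\in\mathcal V$ be their restrictions to $t\ge0$, clipped to $[-1,1]$. As $\sigma\to0$, the clipping errors have rms value $o(\sigma)$.

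Consider a controller that is $\sigma^4$-competitive with $T,T'$. The terms $o(\sigma)$ below do not depend on the controller. Write $T=P_1+P_2Q$ and $r=q-Qv$, so that $z=Tv+P_2r$. The sequence $r$ is bounded, and $r_s$ is a function of $(w_t)_{t\le s}$.

Let $P_{2,j}$ be the impulse response of $P_2$. By (2), the centered Gaussian variable $\sum_{j\ge0}P_{2,j}(Tw)_{s+j}$ is uncorrelated with $(w_t)_{t\le s}$. It is therefore independent of $r_s$. Since $P_{2,j}$ decays exponentially, $\mathbb E\langle Tw,P_2r\rangle_{[0,t)}$ is bounded in $t$. Consequently,
$$\|Tw+P_2r\|^2_{\rm rms}=\sigma^2\|TA\|_2^2+\|P_2r\|^2_{\rm rms}.$$
Competitiveness and the clipping estimate bound the left side by $(\sigma\|TA\|_2+o(\sigma))^2$. Hence $\|P_2r\|_{\rm rms}=o(\sigma)$, and so $\|z-Tw\|_{\rm rms}=o(\sigma)$. The same argument gives $\|z'-T'w'\|_{\rm rms}=o(\sigma)$.

Suppose that the incremental gain on $\mathcal V$ is at most $\Lambda$. Clipping does not increase distances, so
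$$\sigma\|T'A'-TA\|_2\le\|z-z'\|_{\rm rms}+o(\sigma)\le\Lambda\sigma\|A'-A\|_2+o(\sigma).$$
For small $\sigma$ this contradicts (3). $\Box$

### 3.2. An example with two measured outputs

Consider a unit delay together with an auxiliary sensor:
$$y_1=\zeta u+v_1,\qquad y_2=v_2,\qquad z=y_1,\qquad q=u .$$
The controllers $q=\pm v_2$ give the closed loops $T_\pm=[\,1\ \ \pm\zeta\,]$, both of norm $\sqrt2$.

**Proposition 3.2** *For $0<\varepsilon\le10^{-4}$, every controller that is $\varepsilon$-competitive with $T_+,T_-$ has incremental gain at least $1/(16\sqrt\varepsilon)$ on $\mathcal V$.*

**Proof.** Put $\kappa=4\sqrt\varepsilon\le0.04$. Let $\xi_t$ be uniform signs and let $U_t$ be uniform on $(0,1)$, all independent. Let $Y_t^\pm$ be the $U_t$-quantile of the density
$$\tfrac12(1\pm\kappa\,\xi_{t+1}\,y),\qquad -1\le y\le1 .$$
The two distribution functions differ by at most $\kappa/2$, and the densities exceed $1/4$. Hence $|Y_t^+-Y_t^-|\le2\kappa$. The inputs $v_t^\pm=(\xi_t,\kappa Y_t^\pm)$ lie in $\mathcal V$ and differ by at most $2\kappa^2$ at each time.

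Each $Y_t^\pm$ is uniform on $[-1,1]$. The conditional mean of $\xi_{t+1}$ given $v_0^\pm,\dots,v_t^\pm$ is $\pm\kappa Y_t^\pm$. Therefore
$$\mathbb E\,(z^\pm_{t+1})^2=1-\kappa^2/3+\mathbb E\,(q_t^\pm\pm\kappa Y_t^\pm)^2 .$$
The loop $T_\mp$ attains $1-\kappa^2/3$, so competitiveness gives $\|q^\pm\pm\kappa Y^\pm\|_{\rm rms}\le\sqrt\varepsilon$. It follows that
$$\|z^+-z^-\|_{\rm rms}\ge\kappa\|Y^++Y^-\|_{\rm rms}-2\sqrt\varepsilon\ge\frac{2\kappa}{\sqrt3}-2\kappa^2-\frac\kappa2\ge\frac\kappa2 .$$
The incremental gain is thus at least $(\kappa/2)/(2\kappa^2)=1/(16\sqrt\varepsilon)$. $\Box$

## 4. A hybrid controller that attains the limits

**Proposition 4.1** *Let $T_1,\dots,T_n$, $n\ge2$, be linear closed loops of norm at most $\gamma$, and let $\varepsilon>0$. There is an $\varepsilon$-competitive finite-dimensional hybrid controller, with unique solutions, whose incremental gain on $\mathcal V$ is at most*
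$$\Big(2\gamma^2+\frac{2m\gamma^4\log n}{\varepsilon}\Big)^{1/2}+\varepsilon .$$
*If $m=1$, its incremental gain is at most $\sqrt2\,\gamma+\varepsilon$ on $\mathcal V$, and at most $\sqrt3\,\gamma+\varepsilon$ on the set of all inputs.*

### 4.1. Construction and implementation

Put $\beta=\varepsilon/(2\log n)$. For a positive semidefinite $n\times n$ matrix $G$, define
$$\pi(G)=\arg\min_{p\in\mathcal P}\Big(p^\top Gp+\beta\sum_ip_i\log p_i\Big). \tag{4}$$
The objective remains strongly convex for $G$ slightly outside the semidefinite cone, and its minimizer has positive entries. By the implicit function theorem, $\pi$ is smooth near that cone. Thus $\pi$ and its derivative are bounded and Lipschitz on bounded sets of semidefinite matrices.

The remaining parameters are integers $\ell\ge1$, $\tau\ge2\ell$ and $N\ge2$, to be chosen later. Divide time into *cells* of $\tau$ samples, which are the blocks of level $0$. For $k<N$, group $N$ consecutive blocks of level $k$ into a *parent* of level $k+1$. Blocks of level $N$ are called *frames*. For a block $S$, the letter $B$ denotes its parent, and $S^-$ denotes the preceding child of $B$ when there is one.

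Assume first that $v\in\mathcal V$. For a cell $I$, define
$$(G_I)_{ij}=\tau^{-1}\langle T_iv_I,T_jv_I\rangle .$$
This is a fixed quadratic function of the samples in $I$, bounded by $m\gamma^2$. For a larger block $S$, let $G_S$ be the average of $G_I$ over its cells. Put
$$p_S=\begin{cases}\pi(G_{S^-}),&\text{if $S$ is not a first child},\\ \pi(0),&\text{if $S$ is a first child}.\end{cases}$$
For $0\le k<N$, let $p^k(t)=p_S$, where $S$ is the block of level $k$ containing $t$. The control law is
$$p(t)=\frac1N\sum_{k=0}^{N-1}p^k(t),\qquad q=\sum_iQ_i(p_iv). \tag{5}$$
It is causal, and it gives $z=\sum_iT_i(p_iv)$.

For a general input, let $\hat v$ be $v$ clipped entrywise to $[-1,1]$. Apply (5) to $\hat v$ and add $Q_1(v-\hat v)$ to $q$.

To implement this law, the controller needs a clock, a counter, the held input, the states of the observer and of the filters $Q_i$, and a buffer with the clipped samples of the current frame. The buffer is reset when the frame ends. The system flows until the clock reaches the sampling period, and then it must jump.

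The flow and jump sets are closed, the maps are continuous, and maximal solutions are unique and complete. So the closed loop satisfies the hybrid basic conditions. It is its own implementation in the sense of [1, Def. 3.1], and it is robust by [1, Cor. 2.2].

### 4.2. Proof of Proposition 4.1

In this section $C$ denotes constants that depend on the $T_i$ and on $\beta$, but not on $\ell,\tau,N$.

Let $\mathbf T=[T_1\ \cdots\ T_n]$, so that $z$ is the average of the signals $z^k=\mathbf T(p^k\otimes v)$. There is a summable kernel $K$ such that
$$\|\mathbf T\xi\|^2=\sum_{s,t}\xi(s)^\top K(s-t)\,\xi(t).$$
Put $\omega=\sum_{|j|>\ell}|K(j)|$. The first $\ell$ and the last $\ell$ samples of a cell are its *edges*. Two auxiliary lemmas are proved in Appendix A.

**Step 1: reduction to a derivative.** By causality, it suffices to compare finitely supported inputs in $\mathcal V$. The segment joining them lies in $\mathcal V$, and $z$ is continuously differentiable along it. Let a dot denote this derivative, and put $h=\dot v$. Write $h=h^{\rm e}+h^{\rm c}$, where $h^{\rm e}$ is the restriction of $h$ to the edges.

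We have $\tau|\dot G_I|^2\le C\|h_I\|^2$. Put $\pi_B=\pi(G_B)$. At each fixed level, Jensen's inequality gives
$$\sum_S|S|\,|\dot p_S|^2+\sum_B|B|\,|\dot\pi_B|^2\le C\|h\|^2. \tag{6}$$

Fix a level $k$, and let $p_I$ be the value of $p^k$ on the cell $I$. Then $\dot z^k=\mathbf T\xi$ with $\xi=p^k\otimes h+\dot p^k\otimes v$, and $\|\xi\|\le C\|h\|$. On an edge $E$ of $I$,
$$\|\mathbf T\xi_E\|\le\gamma\|h_E\|+C\sqrt\ell\,|\dot p_I| .$$
On the whole cell,
$$\|\mathbf T\xi_I\|^2\le\gamma^2\|h_I\|^2+R_I(p_I,\dot p_I),$$
where
$$R_I(p,r)=2\langle T_ph_I,T_rv_I\rangle+\|T_rv_I\|^2 .$$
Lemma A.1 and (6) now yield
$$\|\dot z^k\|^2\le\gamma^2\|h\|^2+\gamma^2\|h^{\rm e}\|^2+\sum_IR_I(p_I,\dot p_I)+C\big(\omega+\sqrt{\ell/\tau}\big)\|h\|^2. \tag{7}$$

**Step 2: the optimal weights of a parent.** The weights $\pi_B$ are not available causally, but they satisfy an exact identity. Fix $B$, abbreviate $\pi=\pi_B$, and put
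$$X^2=\sum_{I\subset B}\|T_{\dot\pi}v_I\|^2,\qquad Y=\sum_{I\subset B}\langle T_\pi v_I,T_{\dot\pi}h_I\rangle,\qquad W=\sum_{I\subset B}\langle T_\pi h_I,T_{\dot\pi}v_I\rangle .$$
The optimality condition for (4) says that $2G_B\pi+\beta\log\pi$ has equal entries. Differentiate it and take the inner product with $\dot\pi$, whose entries sum to zero. Multiplying by $|B|$ gives
$$2X^2+2Y+2W+\beta|B|\sum_i\dot\pi_i^2/\pi_i=0 .$$
Therefore
$$\sum_{I\subset B}R_I(\pi,\dot\pi)=2W+X^2=-X^2-2Y-\beta|B|\sum_i\dot\pi_i^2/\pi_i. \tag{8}$$

Suppose that $m=1$. The Fourier transforms of $v_I$ and $h_I^{\rm c}$ are then scalar, and they can be exchanged between the two factors of an inner product. This is the only use of the single-output assumption. By Parseval's identity,
$$|\langle T_\pi v_I,T_{\dot\pi}h_I^{\rm c}\rangle|\le\int|T_\pi|\,|T_{\dot\pi}|\,|\mathcal Fv_I|\,|\mathcal Fh_I^{\rm c}|\le\gamma\,\|T_{\dot\pi}v_I\|\,\|h_I^{\rm c}\|,$$
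where $\mathcal F$ is the Fourier transform. Also, $T_{\dot\pi}^*T_\pi v_I$ is pointwise bounded by $C|\dot\pi|$, and $B$ contains $2\ell|B|/\tau$ edge samples. Hence
$$|Y|\le\gamma X\|h^{\rm c}\|_B+C\sqrt{\ell/\tau}\,\sqrt{|B|}\,|\dot\pi|\,\|h\|_B .$$
Insert this in (8), use $2\gamma Xs-X^2\le\gamma^2s^2$, and sum over the parents of level $k+1$. By (6),
$$\sum_B\sum_{I\subset B}R_I(\pi_B,\dot\pi_B)\le\gamma^2\|h^{\rm c}\|^2+C\sqrt{\ell/\tau}\,\|h\|^2. \tag{9}$$

For arbitrary $m$, put $s=\sum_i|\dot\pi_i|$. Then $\sum_i\dot\pi_i^2/\pi_i\ge s^2$ and $|Y|\le\gamma^2s\sqrt{m|B|}\,\|h\|_B$. Maximizing over $s$ in (8) gives
$$\sum_B\sum_{I\subset B}R_I(\pi_B,\dot\pi_B)\le\frac{m\gamma^4}{\beta}\|h\|^2. \tag{10}$$

**Step 3: the cost of causality.** From the definition of $R_I$, for $p,p'\in\mathcal P$,
$$|R_I(p,r)-R_I(p',r')|\le C\sqrt\tau\,\|h_I\|\big(|r-r'|+|p-p'|\,|r'|\big)+C\tau|r-r'|\big(|r|+|r'|\big).$$
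The Cauchy–Schwarz inequality and (6) give
$$\sum_IR_I(p_I,\dot p_I)\le\sum_B\sum_{I\subset B}R_I(\pi_B,\dot\pi_B)+C\|h\|D_k, \tag{11}$$
where
$$D_k^2=\sum_{S\text{ of level }k}|S|\big(|\dot p_S-\dot\pi_B|^2+|p_S-\pi_B|^2|\dot\pi_B|^2\big).$$

We claim that
$$\sum_{k=0}^{N-1}D_k^2\le C\|h\|^2. \tag{12}$$
A first child contributes at most $C|B|\,|\dot\pi_B|^2/N$. By (6), these terms add up to at most $C\|h\|^2$ over the $N$ levels. Since $\pi$ and its derivative are Lipschitz, any other child contributes at most
$$C|S|\big(|\dot G_{S^-}-\dot G_B|^2+|G_{S^-}-G_B|^2|\dot G_B|^2\big).$$
The map $S\mapsto S^-$ is injective. Lemma A.2 with $H=\dot G$ bounds the sum of these terms over all levels by $C\|h\|^2$. This proves (12).

Put $\eta=\omega+\sqrt{\ell/\tau}+N^{-1/2}$. By convexity, $\|\dot z\|^2\le N^{-1}\sum_k\|\dot z^k\|^2$. Combine (7), (11) and (12) with (9), noting that $\|h^{\rm e}\|^2+\|h^{\rm c}\|^2=\|h\|^2$. For $m=1$ this gives
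$$\|\dot z\|^2\le(2\gamma^2+C\eta)\|h\|^2. \tag{13}$$
Using (10) instead gives, for every $m$,
$$\|\dot z\|^2\le(2\gamma^2+m\gamma^4/\beta+C\eta)\|h\|^2. \tag{14}$$

**Step 4: competitiveness.** All signals are bounded, so it suffices to consider intervals $J$ that are unions of frames. The incomplete frames at the ends only affect the constant $c$. Since impulse responses decay exponentially, $\|z^k\|_J^2$ differs from $\|\mathbf T(p^k\otimes v_J)\|^2$ by at most $C$. The same holds for a constant weight $p\in\mathcal P$. Lemma A.1 then gives
$$\|z^k\|_J^2\le\sum_S|S|\,p_S^\top G_Sp_S+C\eta|J|+C,$$
$$\|T_pv\|_J^2\ge\sum_B|B|\,p^\top G_Bp-C\eta|J|-C,$$
where the sums run over the blocks of levels $k$ and $k+1$ in $J$, respectively.

Replacing $p_S$ by $\pi_B$ in the first sum changes it by at most $C\sum_S|S|\,|p_S-\pi_B|$. The sum then becomes $\sum_B|B|\,\pi_B^\top G_B\pi_B$. By (4),
$$\pi_B^\top G_B\pi_B\le p^\top G_Bp+\beta\log n .$$
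Treat first children as in Step 3, and apply the first inequality of Lemma A.2 with $H=G$. This gives
$$\sum_k\sum_S|S|\,|p_S-\pi_B|^2\le C|J| .$$
Averaging over $k$ and using the Cauchy–Schwarz inequality, we obtain
$$\|z\|_J^2\le\|T_pv\|_J^2+(\beta\log n+C\eta)|J|+C. \tag{15}$$

**Step 5: parameters and large inputs.** Choose $\ell$, then $\tau$ and $N$, so that $C\eta\le\min\{\varepsilon/2,\varepsilon^2\}$ in (13)–(15). Then (15) gives $\varepsilon$-competitiveness. Integrating (13) and (14) along the segment gives the gain bounds on $\mathcal V$.

For $m=1$ and arbitrary inputs, $z$ is the response to $\hat v$ plus $T_1(v-\hat v)$. Put $a=\hat v-\hat v'$ and $b=(v-\hat v)-(v'-\hat v')$. Both clipping and its remainder are nondecreasing functions, so $a_tb_t\ge0$. Thus $\|a\|^2+\|b\|^2\le\|v-v'\|^2$ on every horizon, and
$$\|z-z'\|\le\sqrt{2\gamma^2+\varepsilon^2}\,\|a\|+\gamma\|b\|\le\sqrt{3\gamma^2+\varepsilon^2}\,\|v-v'\| .\qquad\Box$$

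### 4.3. Relationship with Bode's integral

Consider a stable single-input single-output plant whose transfer function is $\zeta$ times a stable function with a stable inverse. Take $F=0$, $L=0$ and $z=y$. The linear closed loops are then exactly the stable $T$ with $T(0)=1$.

Bode's inequality $\int\log|T|\ge0$ has two consequences. No linear controller attenuates all frequencies. Also, attenuation by a factor $\kappa$ on a known band of measure $\rho$, with peak sensitivity $\gamma$, requires $\kappa^\rho\gamma^{1-\rho}\ge1$. The next result reaches this trade-off without knowledge of the band, up to the factor $\sqrt2$ in the gain.

**Corollary 4.2** *For such a plant, let $0<\rho<1$ and $0<\kappa<1<\gamma$ satisfy $\kappa^\rho\gamma^{1-\rho}>1$. For every integer $k\ge1$ and every $\varepsilon>0$, there is a hybrid controller, with incremental gain at most $\sqrt2\,\gamma+\varepsilon$ on $\mathcal V$, such that*
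$$\|z\|_{\rm rms}^2\le\kappa^2\|v\|_{\rm rms}^2+\varepsilon$$
*for every stationary process $v\in\mathcal V$ whose spectrum lies in some symmetric union of at most $k$ closed arcs of total measure at most $\rho$.*

**Proof.** Let $E$ be such a union. Since $\rho\log\kappa+(1-\rho)\log\gamma>0$, there is a smooth even function $\varphi$ on the circle with mean zero, such that $\varphi<\log\kappa$ on $E$ and $\varphi<\log\gamma$ everywhere.

The outer function with modulus $e^\varphi$ equals $1$ at the origin and is smooth on the circle. A sufficiently long Taylor polynomial $T_E$ of it is therefore a linear closed loop with $\|T_E\|_\infty<\gamma$ and $|T_E|<\kappa$ on a neighborhood of $E$.

The admissible sets $E$ form a compact family in the Hausdorff metric, so finitely many of the $T_E$ serve for all of them. Apply Proposition 4.1 to this finite family and take expectations. $\Box$

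For instance, the values $\rho=0.1$, $\gamma=1.5$ and $\kappa=0.03$ are admissible. Up to the tolerance $\varepsilon$, one controller with incremental gain below $2.13$ on $\mathcal V$ gives 30 dB of attenuation on any $k$ bands that occupy a tenth of the spectrum, wherever they lie.

## 5. Conclusions

For sampled linear plants with one measured output, robustness of individual trajectories is compatible with matching, on every input in the operating range, the best controller of any finite linear family. The price is at most a factor $\sqrt2$ in incremental gain. It is exactly $\sqrt2$ for the scalar loops of Theorem 2.3(ii). With two measured outputs the price can be unbounded.

The sharp constant concerns inputs in the operating range. For inputs of unrestricted amplitude, the results only place the constant between $\sqrt2$ and $\sqrt3$. The controller constructed here also has a very large state, and the least state dimension needed to approach the bound remains open.

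## References

[1] A. Baños, M. A. Davó, C. D. Cánovas, On the robustness of hybrid control systems to measurement noise and actuator disturbances, arXiv:1711.09374, 2017.

[2] R. Goebel, R. G. Sanfelice, A. R. Teel, Hybrid Dynamical Systems: Modeling, Stability, and Robustness, Princeton University Press, 2012.

[3] I. M. Horowitz, P. Rosenbaum, Non-linear design for cost of feedback reduction in systems with large parameter uncertainty, Int. J. Control (1975) 977–1001.

[4] O. Beker, C. V. Hollot, Y. Chait, Plant with integrator: an example of reset control overcoming limitations of linear feedback, IEEE Trans. Automat. Control 46 (2001) 1797–1799.

[5] A. Baños, J. I. Mulero, A. Barreiro, M. A. Davó, An impulsive dynamical systems framework for reset control systems, arXiv:1505.07673, 2015.

[6] G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Automat. Control 11 (1966) 228–238.

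[7] P. P. Khargonekar, K. Poolla, Uniformly optimal control of linear time-invariant plants: nonlinear time-varying controllers, Systems Control Lett. 6 (1986) 303–308.

[8] I. D. Landau, M. Alma, A. Constantinescu, J. J. Martinez, M. Noë, Adaptive regulation—Rejection of unknown multiple narrow band disturbances, Control Eng. Practice 19 (2011) 1168–1181.

[9] A. C. Singer, M. Feder, Universal linear prediction by model order weighting, IEEE Trans. Signal Process. 47 (1999) 2685–2699.

[10] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, Online control with adversarial disturbances, in: Proc. ICML, 2019.

[11] M. Simchowitz, K. Singh, E. Hazan, Improper learning for non-stochastic control, in: Proc. COLT, 2020.

[12] Y. Xu, Online control via counterfactual tracking, arXiv:2607.13029, 2026.

[13] N. H. Barbara, R. Wang, I. R. Manchester, Learning over contracting and Lipschitz closed-loops for partially-observed nonlinear systems, in: Proc. IEEE CDC, 2023.

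[14] J. P. J. Krebbekx, R. Tóth, A. Das, Nonlinear Bode diagrams for MIMO systems via IQCs and the generalized KYP lemma, arXiv:2611.39593, 2026.

[15] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.

[16] F. Nazarov, S. Treil, A. Volberg, The Bellman functions and two-weight inequalities for Haar multipliers, J. Amer. Math. Soc. 12 (1999) 909–928.

[17] H. Araki, S. Yamagami, An inequality for Hilbert–Schmidt norm, Comm. Math. Phys. 81 (1981) 89–96.

[18] K. Zhou, J. C. Doyle, K. Glover, Robust and Optimal Control, Prentice Hall, 1996.

[19] J. B. Garnett, Bounded Analytic Functions, revised ed., Springer, 2007.

## Appendix A. Auxiliary estimates

**Lemma A.1** *For every finitely supported $\xi$,*
$$\Big|\,\|\mathbf T\xi\|^2-\sum_{\text{cells }I}\|\mathbf T\xi_I\|^2\Big|\le\sum_{\text{edges }E}\|\mathbf T\xi_E\|^2+\omega\|\xi\|^2 .$$

**Proof.** The difference is the sum of $\xi(s)^\top K(s-t)\xi(t)$ over the pairs $s,t$ in different cells. Let $E,E'$ be the two edges that meet at a cell boundary. The pairs with one point in each contribute $2\langle\mathbf T\xi_E,\mathbf T\xi_{E'}\rangle$, which is at most $\|\mathbf T\xi_E\|^2+\|\mathbf T\xi_{E'}\|^2$ in absolute value. All remaining pairs have $|s-t|>\ell$. By Young's inequality, they contribute at most $\omega\|\xi\|^2$. $\Box$

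**Lemma A.2** *Let matrices $G_S,H_S$ be assigned to the blocks of finitely many frames, so that the value on each parent is the average of the values on its children. Suppose that $|G_S|^2\le r$ for some $r>0$. With sums over all blocks $S$ of level less than $N$,*
$$\sum_S|S|\,|H_S-H_B|^2\le\sum_I\tau|H_I|^2,$$
$$\sum_S|S|\,|G_S-G_B|^2\,|H_B|^2\le4r\sum_I\tau|H_I|^2 .$$

**Proof.** Write $\operatorname{av}$ for the average over the children of $B$. The first inequality follows by multiplying the identity
$$\operatorname{av}|H_S-H_B|^2=\operatorname{av}|H_S|^2-|H_B|^2$$
by $|B|$ and telescoping.

For the second, put $u_S=2r-|G_S|^2\in[r,2r]$ and $V_B=\operatorname{av}|G_S-G_B|^2$. Then $\operatorname{av}u_S=u_B-V_B$. By the Cauchy–Schwarz inequality,
$$\operatorname{av}\frac{|H_S|^2}{u_S}\ge\frac{|H_B|^2}{u_B-V_B}\ge\frac{|H_B|^2}{u_B}+\frac{V_B|H_B|^2}{4r^2}.$$
Multiplying by $|B|$ and telescoping gives
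$$\sum_B|B|\,V_B|H_B|^2\le4r^2\sum_I\tau\frac{|H_I|^2}{u_I}\le4r\sum_I\tau|H_I|^2 .\qquad\Box$$
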